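# Rounds of Labeling for Active Classifier Selection: A Sharp Threshold under Precision Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many batches of labels are needed to select, from $m$ classifiers, one of nearly maximal recall subject to a precision threshold $\tau$. For a given family of classifiers, let $Q$ be the worst-case label cost of the best fully adaptive algorithm with precision slack $\gamma$ and recall slack $\epsilon$. We compare it with $k$-round algorithms that are allowed slacks $\gamma'>\gamma$ and $\epsilon'>\epsilon$. The parameters are fixed, and each classifier predicts positive on at least a suitable constant times $\log m$ items.

Up to logarithmic factors, $Q^{1-1/k}m^{1/k}$ labels always suffice. Let
$$K=\frac{\gamma}{\gamma'-\gamma}\cdot\frac{\tau-\gamma'}{1-\tau}.$$
For $k<K$ we construct families on which this bound is tight, provided $\epsilon>\gamma'/(\tau(1-\tau+\gamma'))$. For $k>K$ the cost falls to $Q$, up to logarithmic factors, on every family, provided $\epsilon'\ge\epsilon+2\gamma'/\tau$. In particular, when $\gamma'=2\gamma$ is small enough, exactly $\lceil\tau/(1-\tau)\rceil$ rounds are needed to match full adaptivity up to logarithmic factors. This is nine rounds at 90% precision and ninety-nine at 99%.

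### Keywords

precision constraints; model selection; rounds of adaptivity; lower bounds

## 1. INTRODUCTION

A classifier that triggers a feature in a product must usually meet a precision requirement before it is deployed. Among the candidates that meet it, one wants the candidate that finds the most true positives. Bennett, Chickering, Meek and Zhu [3] formalized this choice and gave algorithms that make it from few human labels. They observed that a single label informs every classifier that predicts positive on the labeled item, and their experiments show large savings from such sharing. Their guarantees, however, are linear in the number $m$ of classifiers, however much the classifiers overlap.

Their algorithms also revise the sampling distribution after every label. Human labels are commonly bought in batches, and each batch takes time to come back. This raises the question of how much of the possible saving from shared labels survives when only $k$ batches are allowed.

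In this paper we answer that question with a tradeoff that changes abruptly at an explicit number of rounds. Let $Q$ be the cost of the best fully adaptive algorithm for the family at hand, with precision slack $\gamma$ and recall slack $\epsilon$. Let $Q_k$ be the cost of the best $k$-round algorithm with slacks $\gamma'>\gamma$ and $\epsilon'>\epsilon$. For fixed parameters, and predicted positive sets of size at least a suitable constant times $\log m$, we prove the following.

1. For every $k$ and every family, $Q_k$ is at most $Q^{1-1/k}m^{1/k}$, up to logarithmic factors (Theorem 2).
2. If $k>K$ and $\epsilon'\ge\epsilon+2\gamma'/\tau$, then for every family $Q_k$ is at most $Q$, up to logarithmic factors (Theorem 3).
3. If $k<K$ and $\epsilon>\gamma'/(\tau(1-\tau+\gamma'))$, then some families meet the first bound, up to logarithmic factors (Theorem 4).

For example, take $\tau=0.9$, $\gamma=0.004$, $\gamma'=0.008$, $\epsilon=0.1$ and $\epsilon'=0.12$, so that $K=8.92$. There are families on which an adaptive algorithm needs $O(\log m)$ labels and every eight-round algorithm needs $\Omega(m^{1/8})$. With nine rounds, the gap is polylogarithmic in $m$ and the corpus size on every family with large enough sets.

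Both upper bounds come from one change to the pooled sampling of [3]: we sample from a chosen part of the union of the predicted positive sets. The lower bound shows that, in the worst case, no other use of the labels does substantially better.

## 2. PROBLEM SETTING

We use the model of [3] and write $\tau$ for the precision threshold $PT$. A corpus $X$ of $n$ items has fixed unknown labels $y\in\{0,1\}^X$. Each of $m\ge2$ classifiers has a known predicted positive set $PP_i\subseteq X$. Its *reach* and *precision* are
$$R_i=\sum_{x\in PP_i}y_x,\qquad p_i=R_i/|PP_i|.$$
Recall is proportional to reach. A classifier is *good* if $p_i\ge\tau$. Let $R^*$ be the largest reach of a good classifier, or $0$ if none is good. The trivial classifier $\alpha$ has precision $1$ and reach $0$, and may always be returned. A classifier is *$(\gamma,\epsilon)$ approximately optimal* if its precision is at least $\tau-\gamma$ and its reach is at least $(1-\epsilon)R^*$.

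Fix $0<\gamma\le\gamma'<\tau<1$ and $0<\epsilon\le\epsilon'<1$, and put
$$a=\tau-\gamma,\qquad b=\tau-\gamma'.$$
A classifier is *acceptable* if $p_i\ge a$.

For a given family, $Q$ is the least label budget with which some randomized algorithm returns a $(\gamma,\epsilon)$ approximately optimal classifier with probability at least $2/3$, for every $y$. This algorithm may be fully adaptive, tailored to the family, and computationally unbounded. We have $Q\ge1$, because no answer is correct for both the all-positive and the all-negative labeling.

A *$k$-round algorithm* submits $k$ batches of items, each chosen after seeing the labels of the earlier batches. We define $Q_k$ in the same way as $Q$, but for $k$-round algorithms and slacks $(\gamma',\epsilon')$. The critical number of rounds is
$$K=\frac{\gamma\,b}{(1-\tau)(a-b)},\tag{1}$$
with $K=\infty$ if $\gamma'=\gamma$.

Constants, including those in asymptotic notation, depend only on $\tau,\gamma,\gamma',\epsilon,\epsilon'$ and $k$. Let $\ell$ be the number of distinct values of $\lfloor\log_2|PP_i|\rfloor$, so that $\ell\le\min(m,1+\log_2 n)$. The upper bounds use a constant $\eta>0$, and every requirement we place on it holds for all sufficiently small values. We say that the family has *large sets* if
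$$|PP_i|\ge\frac{\ln(100m)}{2\eta^2}\quad\text{for all } i.\tag{2}$$

## 3. PROBLEM APPROACH

Our algorithms keep a *pool* $H\subseteq X$ and sample uniformly from it. For classifier $i$, let
$$v_i=\frac{1}{|PP_i|}\sum_{x\in PP_i\cap H}y_x,\qquad u_i=\frac{|PP_i\setminus H|}{|PP_i|}.$$
Then $v_i\le p_i\le v_i+u_i$. Sampling reveals $v_i$ approximately, and the *uncovered fraction* $u_i$ is known exactly.

We will show that a pool of affordable size can leave only about $\gamma/(1-a)$ of each classifier uncovered in the first round. Each later round covers about $(1-\tau)(a-b)/(1-a)$ more of every surviving classifier. After $t$ rounds the uncovered fraction is therefore at most about
$$u_*(t)=\frac{\gamma-(t-1)(1-\tau)(a-b)}{1-a}.$$
A good classifier can be certified at precision $b$ once less than $\gamma'$ of it is uncovered. Expanding (1) gives $\gamma-\gamma'(1-a)=(K-1)(1-\tau)(a-b)$ when $K$ is finite. Hence
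$$u_*(k)<\gamma'\iff k>K,\qquad u_*(k)>\gamma'\iff k<K,\tag{3}$$
and (3) also holds when $K=\infty$.

To show that affordable pools exist, we run the optimal adaptive algorithm on imagined labels and record where it looks. For $\mu\in[0,1]^X$, let $p_i(\mu)$ be the average of $\mu$ over $PP_i$. Let $\mu^S$ be $\mu$ with every coordinate in $S$ raised to $1$. For $\lambda\in[0,1]^X$, write $\lambda(S)=\sum_{x\in S}\lambda_x$.

**LEMMA 1 (WHERE THE OPTIMAL ALGORITHM LOOKS).** *Assume large sets. There is a number $Q'\ge Q$, exceeding $Q$ by a constant, with the following property. Suppose that $r'>0$ and $\mu\in[0,1]^X$ satisfy, for every $i$,*
$$p_i(\mu)>a-\eta\ \Longrightarrow\ (p_i(\mu)+\eta)|PP_i|<(1-\eta)(1-\epsilon)r'.\tag{4}$$
*Then there is $\lambda\in[0,1]^X$ with $\lambda(X)\le Q'$ such that $\lambda(S)\ge1/4$ whenever some $j$ has*
$$p_j(\mu^S)-\eta\ge\max(\tau,\ r'/|PP_j|).$$

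*Proof.* Define a test as follows. Run the optimal adaptive algorithm, and reject if it returns $\alpha$. Otherwise estimate the reach of its output from a constant number of uniform samples. Take enough samples that, for an acceptable output, the relative error is at most $\eta/2$ with probability $0.99$. Accept if the estimate is at least $(1-\eta/2)(1-\epsilon)r'$. Let $Q'$ be the label budget of this test.

Draw labels $\tilde y_x$ independently with means $\mu_x$. By Hoeffding's inequality and (2), with probability $0.99$ every classifier has precision below $p_i(\mu)+\eta$ under $\tilde y$. By (4), every acceptable classifier then has reach below $(1-\eta)(1-\epsilon)r'$. Since $(1+\eta/2)(1-\eta)\le1-\eta/2$, the test accepts $\tilde y$ with probability at most $1/3+0.02$. Let $\lambda_x$ be the probability that this run queries $x$. Then $\lambda(X)\le Q'$.

Now take $S$ and $j$ as in the statement. With probability $0.99$, classifier $j$ is good and has reach at least $r'$ under $\tilde y^S$. So the test accepts $\tilde y^S$ with probability at least $2/3-0.02$. With the same random coins, the two runs agree unless the first one queries $S$. Hence $\lambda(S)\ge1/3-0.04>1/4$. □

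## 4. ALGORITHMS

Algorithm 1 is a template with one unspecified routine, `ChoosePool`. It works in parallel at several target values of the reach. A *level* is an integer power $r$ of $1+\eta$ for which
$$A_r=\{j:\ r\le|PP_j|\le2r/\tau\}$$
is nonempty. There are $O(\ell)$ levels. At level $r$, put $\tau_j=\max(\tau,r/|PP_j|)$, so that $\tau_j\le1$ for $j\in A_r$. Let $\theta=(1+\eta)(1-\epsilon')<1$.

> **Algorithm 1: Selection in $k$ rounds.**
>
> **Data:** the sets $PP_i$, the parameters, and a failure probability $\delta\le1/3$.
>
> At each level $r$, start with the active set $A=A_r$ and the pool $H=\emptyset$. For $t=1,\dots,k$, do the following at every open level, submitting the samples of all levels as one batch.
>
> 1. Enlarge $H$ using `ChoosePool`.
> 2. Label $M=\lceil C(|H|/r)\log(m/\delta)\rceil$ independent uniform samples from $H$.
> 3. For every classifier $i$ with $|PP_i|\ge\theta r$, active or not, let $c_i$ count the positive samples in $PP_i$. Set $\hat v_i=c_i|H|/(M|PP_i|)$, or $0$ if $H$ is empty. Set $LCB_i=\hat v_i-\eta$ and $UCB_i=\hat v_i+\eta+u_i$.
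> 4. If some such $i$ has $LCB_i\ge b$ and $LCB_i|PP_i|\ge\theta r$, record $i$ and close the level.
> 5. Otherwise remove from $A$ every $j$ with $UCB_j<\tau_j$. If $A$ becomes empty, close the level with no record.
>
> **Result:** the classifier recorded at the highest level that has a record, or $\alpha$ if there is none.

Let $\mathcal E$ be the event that $|\hat v_i-v_i|\le\eta$ for every estimate that is computed. Given the pool, $c_i$ is binomial with mean $v_i\Lambda$, where $\Lambda=M|PP_i|/|H|\ge C\theta\log(m/\delta)$. The Chernoff bound gives
$$\Pr[\,|\hat v_i-v_i|>\eta\,]\le2e^{-\eta^2\Lambda/3}.$$
There are $O(m^2)$ estimates, so $\Pr[\mathcal E]\ge1-\delta$ for a large enough constant $C$.

**THEOREM 1 (CORRECTNESS).** *Suppose that $\mathcal E$ holds. Suppose also that, at every level open in round $k$, that round's pool satisfies*
$$u_j\le\min(\gamma',\tau(1-\theta))-2\eta\tag{5}$$
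*for all active $j$. Then Algorithm 1 returns a $(\gamma',\epsilon')$ approximately optimal classifier.*

*Proof.* A classifier recorded at level $r$ has precision at least $b$ and reach at least $\theta r$. This settles the case $R^*=0$.

Otherwise let $j$ be good with reach $R^*$, and let $r$ be the power of $1+\eta$ with $r\le R^*<(1+\eta)r$. Then $j\in A_r$. It is never removed, because $UCB_j\ge p_j\ge\tau_j$. If level $r$ is still open in round $k$, then (5) gives
$$LCB_j\ge p_j-u_j-2\eta\ge\max(b,\theta p_j).$$
So level $r$ records some classifier by round $k$. The output therefore has reach at least $\theta r>(1-\epsilon')R^*$. □

The next lemma drives both sample complexity bounds. If a round certifies nothing, then the optimal algorithm, run on suitable imagined labels, must look inside the uncovered part of every survivor. Define
$$\zeta=\frac{a-b-3\eta}{1-b-2\eta},\qquad w=\frac{\zeta(1-\tau)-3\eta}{1-\zeta}.$$
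As $\eta\to0$, $w$ tends to $(1-\tau)(a-b)/(1-a)$. When $\gamma'>\gamma$ we may therefore assume $w\ge\eta$.

**LEMMA 2 (PROGRESS IN A ROUND).** *Assume large sets, $\gamma'>\gamma$, and*
$$1-\epsilon'<(1-\epsilon)\,\frac ba\,(1-a+b).\tag{6}$$
*Suppose that $\mathcal E$ holds and level $r$ remains open after a round with pool $H$. Then there is $\lambda\in[0,1]^X$ with $\lambda(X)\le Q'$ such that $\lambda(S)\ge1/4$ for every $j$ that remains active and every $S\subseteq PP_j\setminus H$ with $|S|\ge(u_j-w)|PP_j|$.*

*Proof.* Set $\mu_x=1$ if $x\in H$ and $y_x=1$, and set $\mu_x=\zeta$ otherwise. Then $p_i(\mu)=\zeta+(1-\zeta)v_i$. We apply Lemma 1 with $r'=(1-a+b)r$.

First we check (4). By the choice of $\zeta$,
$$\zeta+(1-\zeta)(b+2\eta)=a-\eta.$$
So $p_i(\mu)>a-\eta$ implies $v_i>b+2\eta$, and then
$$\frac{p_i(\mu)+\eta}{v_i}=\frac{\zeta+\eta}{v_i}+1-\zeta\le\frac{a}{b+2\eta}.$$
We claim that such an $i$ has $v_i|PP_i|<\frac{b+2\eta}{b}\theta r$. This is immediate if $|PP_i|<\theta r$. Otherwise $LCB_i\ge v_i-2\eta>b$. Since $i$ was not recorded, $(v_i-2\eta)|PP_i|<\theta r$, and the claim follows from $v_i/(v_i-2\eta)\le(b+2\eta)/b$. Multiplying the two bounds gives
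$$(p_i(\mu)+\eta)|PP_i|<\frac ab\,\theta r\le(1-\eta)(1-\epsilon)r',$$
where the last step follows from (6) for small $\eta$.

Now take $j$ and $S$ as in the statement. Since $j$ remains active, $v_j+u_j\ge\tau_j-2\eta$. By the definition of $w$,
$$p_j(\mu^S)\ge\zeta+(1-\zeta)(\tau_j-2\eta-w)\ge(1-\zeta)\tau_j+\zeta\tau+\eta.$$
The quantity $(1-\zeta)\tau_j+\zeta\tau$ is at least $\tau$. Since $\tau_j\le1$ and $\zeta(1-\tau)\le a-b$, it is also at least
$$\tau_j\bigl(1-\zeta(1-\tau)\bigr)\ge r'/|PP_j|.$$
Lemma 1 now gives $\lambda(S)\ge1/4$. □

Our first implementation of `ChoosePool` is the `popular-pool` rule. It is given $Q$ and sets $W=4Q'(m/Q)^{1/k}$. It adds to $H$ every item that lies in the sets of at least $|A|/W$ active classifiers.

**THEOREM 2 (SAMPLE COMPLEXITY FOR `popular-pool`).** *Let $\gamma'>\gamma$, $\epsilon'>\epsilon$ and $k\ge1$, and assume large sets. There is a polynomial-time $k$-round algorithm that, given $Q$, returns a $(\gamma',\epsilon')$ approximately optimal classifier with probability at least $1-\delta$ using*
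$$O\bigl(Q^{1-1/k}\,m^{1/k}\,\ell\log(m/\delta)\bigr)$$
*labels.*

*Proof.* Decreasing $\gamma'$ only strengthens the requirement, so we may take it close enough to $\gamma$ that (6) holds. Run Algorithm 1 with the `popular-pool` rule. Active sets have size at most $2r/\tau$, so each round adds at most $2Wr/\tau$ items to the pool. Each level therefore uses $O(W\log(m/\delta))$ labels.

Assume $\mathcal E$. Consider a round after which a level stays open, and let $A$ and $A'$ be its active sets before and after the round. Apply Lemma 2 with $S=PP_j\setminus H$. Each item outside $H$ lies in fewer than $|A|/W$ of the sets indexed by $A$, so
$$\frac{|A'|}{4}\le\sum_{j\in A'}\lambda(PP_j\setminus H)\le\frac{Q'|A|}{W}.$$
Thus $|A'|\le|A|(Q/m)^{1/k}$. At the start of round $k$ we have $|A|\le Q(m/Q)^{1/k}\le W$. That round's pool contains every active set in full, so (5) holds and Theorem 1 applies. □

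The second implementation is the `partial-pool` rule, which does not need to know $Q$. Put
$$U_t=\max\Bigl(0,\ \frac{\gamma+2\eta}{1-a}-(t-1)(w-\eta)\Bigr).$$
In round $t$ the rule solves the following linear program over $h\in[0,1]^{X\setminus H}$:
$$\text{minimize }\sum_x h_x\quad\text{subject to}\quad\sum_{x\in PP_j\setminus H}(1-h_x)\le U_t|PP_j|\quad\text{for all } j\in A.$$
It then selects each $x$ independently with probability $h_x$ and adds the selected items to $H$. The selection is redrawn until its size is at most twice the optimal value and it leaves $u_j\le U_t+\eta$ for all active $j$. By Markov's inequality, Hoeffding's inequality and (2), each draw succeeds with probability at least $0.49$. The draws use no labels.

**THEOREM 3 (SAMPLE COMPLEXITY FOR `partial-pool`).** *Let $k>K$ and $\epsilon'\ge\epsilon+2\gamma'/\tau$, and assume large sets. Algorithm 1 with the `partial-pool` rule runs in expected polynomial time. With probability at least $1-\delta$, it returns a $(\gamma',\epsilon')$ approximately optimal classifier using*
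$$O\bigl(Q\,\ell\log(m/\delta)\bigr)$$
*labels.*

*Proof.* Since $K$ is finite, $\gamma'>\gamma$. Condition (6) holds because
$$\frac ba(1-a+b)>(1-\gamma'/\tau)^2\ge1-2\gamma'/\tau.$$
Assume $\mathcal E$. As $\eta\to0$, $U_k$ tends to $\max(0,u_*(k))$, which is less than $\gamma'$ by (3). Also $\gamma'\le\tau(1-\theta)$ for small $\eta$, because $\tau\epsilon'>2\gamma'$. So (5) holds, and the output is correct by Theorem 1.

It remains to bound the values of the linear programs. Given any $\lambda$ with $\lambda(X)\le Q'$, define
$$G=\{x:\lambda_x\ge\tau/(10r)\},\qquad S_j=PP_j\setminus(H\cup G),$$
where $H$ is the pool before the current round. Then $|G|\le10Q'r/\tau$. For every active $j$,
$$\lambda(S_j)\le\frac{2r}{\tau}\cdot\frac{\tau}{10r}<\frac14.$$
We choose $\lambda$ so that this forces $|S_j|\le U_t|PP_j|$. The indicator of $G\setminus H$ is then feasible.

*Round 1.* Take $\lambda$ from Lemma 1 with $\mu\equiv a-\eta$ and $r'=\tau r$. Condition (4) is vacuous, and $r'/|PP_j|\le\tau$. If $|S_j|\ge U_1|PP_j|$, then
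$$p_j(\mu^{S_j})\ge a-\eta+U_1(1-a)=\tau+\eta.$$
This would give $\lambda(S_j)\ge1/4$, a contradiction.

*Round $t\ge2$.* Take $\lambda$ from Lemma 2, applied to round $t-1$. Since $\lambda(S_j)<1/4$,
$$|S_j|/|PP_j|<u_j-w\le U_{t-1}+\eta-w\le U_t.$$

Each round therefore adds at most $20Q'r/\tau$ items to the pool, and each level uses $O(Q\log(m/\delta))$ labels. □

Taking $\delta=1/3$ and stopping at the stated budgets turns Theorems 2 and 3 into bounds on $Q_k$.

## 5. LOWER BOUND

We now show that Theorem 2 is nearly tight for every $k<K$. In particular, the number of rounds in Theorem 3 cannot be lowered below $K$.

**THEOREM 4 (LOWER BOUND FOR $k<K$).** *Let $1\le k<K$ and $\epsilon>\gamma'/(\tau(1-\tau+\gamma'))$. For all integers $N\ge1$ and $B\ge2$, there is a family of $m=\Theta(NB^k)$ classifiers with*
$$Q=O(N\log m)\qquad\text{and}\qquad Q_k\ge NB/3.$$
*Hence $Q_k=\Omega\bigl((Q/\log m)^{1-1/k}m^{1/k}\bigr)$. The family has $\ell=O(1)$ and a corpus of size polynomial in $m$, and it may be taken to have large sets.*

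The family encodes pointer chasing. Ordinarily an adversary could make many pointers look promising at once, which would make the family hard even for an adaptive algorithm. We prevent this with additional classifiers called *guards*. If too many pointers look promising, some guard is itself a correct answer.

### 5.1 Proportions

Write $e_0=1-\tau$, $e_1=1-a$ and $e_2=1-b$. These are the fractions of false positives permitted at the three precision thresholds.

**LEMMA 3.** *Under the hypotheses of Theorem 4, there are positive rationals $\pi$, $g$, and $w_t\le z_t$ for $1\le t\le k$, with the following properties. Writing $L_t=\pi+w_1+\dots+w_t$, we have $L_k+g=1$, and for each $1\le t\le k$:*

*(a)* $\ e_2\pi<e_0<\pi$, $\quad e_0+g>e_2$, $\quad e_0+z_t>e_2(L_{t-1}+z_t)$;

*(b)* $\ \left(1-\frac{w_t}{z_t}\right)e_1\pi+\frac{w_t}{z_t}\,e_1(L_{t-1}+z_t)>e_0$;

*(c)* $\ L_{t-1}+z_t<1$ *and* $1-\pi<\epsilon\tau$.

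*Proof.* Let $\omega_0=e_0(e_2-e_1)/e_1$. At $\omega=\omega_0$, the expression $(e_0+\omega)/e_2+(k-1)\omega$ equals $1-u_*(k)$. By (3), this is less than $1-\gamma'$. Choose $\omega>\omega_0$ for which the expression is still less than $1-\gamma'$.

Set $\pi=e_0/e_2$ and $w_1=z_1=\omega/e_2$. For $t\ge2$, set
$$w_t=\omega,\qquad z_t=\frac{e_2L_{t-1}-e_0}{1-e_2}\ge\frac{\omega}{1-e_2}>w_t.$$
Then $g=1-L_k>\gamma'=e_2-e_0$. All of (a) holds, except that we have equality in $e_2\pi=e_0$ and, for $t\ge2$, in $e_0+z_t=e_2(L_{t-1}+z_t)$.

For every $t$, the left side of (b) equals $(e_1/e_2)(e_0+\omega)$. This exceeds $(e_1/e_2)(e_0+\omega_0)=e_0$.

For (c), we have $L_0+z_1=L_1<1$. For $t\ge2$, we have $L_{t-1}+z_t=(L_{t-1}-e_0)/(1-e_2)$, which is less than $1$ because $L_{t-1}<1-\gamma'$. Finally, $1-\pi=\gamma'/e_2<\epsilon\tau$.

Decrease $\pi$ slightly and increase $g$ by the same amount. All inequalities in (a)–(c) are now strict. Perturb the numbers to rationals, keeping $w_1=z_1$ and $L_k+g=1$. □

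### 5.2 The Family

Choose a prime $q$ large enough that, for all $t$,
$$z_t<qw_t\qquad\text{and}\qquad e_0+(1-1/q)z_t>e_2(L_{t-1}+z_t).\tag{7}$$
Let $D$ be a common denominator of the numbers in Lemma 3. Choose $d$ with $q^{d-1}\ge B$, and put $s=Dq^d$. We may take $d$ larger, so that $s$ exceeds any required constant multiple of $\log m$. The *mass* of a set $S$ is $\|S\|=|S|/s$.

Take $N$ complete $B$-ary trees of depth $k$. The corpus is the disjoint union of a common *pad* of mass $\pi$ and one *region* $X_v$ for each vertex $v$.

* The region of a leaf has mass $g$.
* The region of an internal vertex $v$ at depth $t-1$ is $X_v=\mathbb F_q^d\times\mathbb Z_{qDw_t}$.
* The $B$ children of $v$ receive distinct hyperplanes through the origin of $\mathbb F_q^d$. The *block* of a child is its hyperplane times $\mathbb Z_{qDw_t}$. It lies in $X_v$ and has mass $w_t$.
* A *piece* of $X_v$ is $\mathbb F_q^d\times J$, where $J$ is a cyclic interval of $Dz_t$ residues. It has mass $z_t$.

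Every item of $X_v$ lies in the same number of pieces, and every block contains exactly a $1/q$ fraction of every piece.

The *stem* $\mathrm{St}(v)$ is the union of the pad and the blocks of all non-root vertices on the path from the root to $v$, including $v$. At depth $t$ it has mass $L_t$. There are three kinds of classifiers:

1. the pad;
2. the *leaf classifier* $\mathrm{St}(v)\cup X_v$, for each leaf $v$;
3. the *guard* $\mathrm{St}(v)\cup I$, for each internal vertex $v$ and each piece $I$ of $X_v$.

There are $\Theta(NB^k)$ classifiers, each of mass between $\pi$ and $1$. Thus $\ell=O(1)$, and the corpus has $O(ms)$ items. Below, $F(S)$ denotes the mass of the negative items in $S$.

### 5.3 The Adaptive Cost

Every acceptable member of the family is $(\gamma,\epsilon)$ approximately optimal. Indeed, let $j$ be good with mass $\beta\le1$. Its positives outside the pad number at most
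$$(\beta-\pi)s\le(1-\pi)\beta s<\epsilon\tau\beta s\le\epsilon R_j.$$
So the pad has reach at least $(1-\epsilon)R^*$, and every member contains the pad. It therefore suffices to find an acceptable member whenever a good one exists, and otherwise to return an acceptable member or $\alpha$.

Choose a constant $\xi>0$ such that $2\xi\le\gamma\pi$ and (b) holds with margin $5\xi$. The algorithm first labels $O(\log m)$ uniform samples from the pad. To *visit* a vertex $v$, it labels $O(\log m)$ uniform samples from $X_v$.

Regions have constant mass. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the samples estimate $F$ to within $\xi/(k+2)$ on the pad and on every visited region, together with its blocks and pieces. Assume that this happens. Summing gives estimates $\hat F$, accurate to within $\xi$, for the classifiers at visited vertices and for the stems of their children.

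The algorithm begins with the $N$ roots and follows two rules.

* If the pad, or a classifier at a visited vertex, has $\hat F(PP_i)\le e_1\|PP_i\|-\xi$, return it.
* Otherwise visit each child $c$ of the current vertex with $\hat F(\mathrm{St}(c))\le e_0+\xi$.

If no vertices remain to be visited, it returns $\alpha$.

Any classifier returned by the first rule is acceptable. Suppose that $j$ is good. Then $F(PP_j)\le e_0\|PP_j\|\le e_0$, so every stem contained in $PP_j$ passes the second rule. Unless the algorithm stops earlier, it reaches $j$. Classifier $j$ then passes the first rule, because $\gamma\|PP_j\|\ge2\xi$. So the algorithm is correct.

To bound its cost, consider a visited internal vertex $v$ at depth $t-1$ at which nothing is returned. Let $\varphi$ be the fraction of negatives in $X_v$. The pad failed the first rule, so
$$F(\mathrm{St}(v))>e_1\pi-2\xi.$$
Every guard at $v$ also failed. Averaging over the pieces gives
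$$F(\mathrm{St}(v))+z_t\varphi>e_1(L_{t-1}+z_t)-2\xi.$$
Combine these with weights $1-w_t/z_t$ and $w_t/z_t$. By (b),
$$F(\mathrm{St}(v))+w_t\varphi>e_0+3\xi.$$
Let $\varphi_c$ be the fraction of negatives in the block of a child $c$. If $c$ is visited, then $F(\mathrm{St}(v))+w_t\varphi_c\le e_0+2\xi$. Hence $\varphi-\varphi_c>\xi$.

Two distinct hyperplanes meet in a $1/q^2$ fraction of $\mathbb F_q^d$. So the functions $\mathbb 1_{\mathrm{block}(c)}-1/q$ are orthogonal under the uniform distribution on $X_v$. Each has squared norm at most $1/q$. Its inner product with the indicator of the negative items is $(\varphi_c-\varphi)/q$. Bessel's inequality gives
$$\sum_c(\varphi_c-\varphi)^2\le q.$$
At most $q/\xi^2$ children of $v$ are therefore visited. The depth $k$ is constant, so $O(N)$ vertices are visited in all. Stopping at the corresponding budget shows that $Q=O(N\log m)$.

### 5.4 The Cost with $k$ Rounds

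In each tree, independently choose a uniformly random path from the root to a leaf. Define the labeling $y^0$ as follows. A fixed set of $\lfloor e_0s\rfloor$ items of the pad is negative, and the rest of the pad is positive. The blocks of the vertices on the chosen paths are positive. All other items are negative.

Next choose one of the $N$ trees uniformly at random and call it *special*. Obtain $y^1$ from $y^0$ by making the region of the special tree's chosen leaf positive.

Under $y^0$, every member of the family has precision below $b$. For the pad and the leaf classifiers this follows from (a). For guards it follows from (7), since at most a $1/q$ fraction of any piece is positive. We take $s$ large enough that the rounding in $\lfloor e_0s\rfloor$ preserves these strict inequalities. So $\alpha$ is the only correct answer.

Under $y^1$, the special leaf classifier has mass $1$ and $F\le e_0$. It is good, so $\alpha$ is incorrect.

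Take a $k$-round algorithm with budget $T$ and success probability $2/3$, and run it on $y^0$ and $y^1$ with the same coins. The outputs differ with probability at least $1/3$. So the run on $y^0$ queries the special leaf's region with probability at least $1/3$.

Consider the run on $y^0$. Fix one tree, with chosen path $v_0,\dots,v_k$, and condition on the coins and on the paths in the other trees. Let $Y_t$ be the union of the regions in the subtree rooted at $v_t$. Call round $t$ *early* if it queries $Y_t$. The region of $v_k$ lies in every $Y_t$, so it can be queried only in an early round.

The labels outside $Y_t$ are determined by $v_t$. By induction, the event that rounds $1,\dots,t-1$ are not early is determined by $v_{t-1}$. On that event, so is the batch of round $t$. Given $v_{t-1}$, the vertex $v_t$ is uniform among $B$ children, and each queried item lies in the subtree of at most one of them.

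Thus the probability that round $t$ is the first early round is at most $1/B$ times the expected number of round-$t$ queries in this tree. Summing over rounds and trees, the expected number of chosen leaves whose regions are queried is at most $T/B$. The special tree is independent of $y^0$, so
$$\frac13\le\frac{T}{NB}.$$
This completes the proof of Theorem 4. □

### 5.5 Results and Discussion

Suppose that both conditions on the reach slacks hold. For $k<K$, the families of Theorem 4 meet the bound of Theorem 2 to within a factor $O(\log^2m)$. For $k>K$, Theorem 3 removes the polynomial dependence on $m$. So the worst-case exponent of $m$ follows $1,\frac12,\frac13,\dots$ while $k<K$, and is $0$ for $k>K$.

**COROLLARY 1 (DOUBLING THE PRECISION SLACK).** *Fix $\tau\in(0,1)$ and $0<\epsilon<\epsilon'<1$. Let $\gamma'=2\gamma$ with $\gamma$ sufficiently small, and let $k^*=\lceil\tau/(1-\tau)\rceil$. Then $Q_{k^*}=O(Q\,\ell\log m)$ for every family with large sets. For each $1\le k<k^*$, there are families with large sets, $\ell=O(1)$, $Q=O(\log m)$ and $Q_k=\Omega(m^{1/k})$, for arbitrarily large $m$.*

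*Proof.* Here $K=(\tau-2\gamma)/(1-\tau)$. For small $\gamma$ we have $k^*-1<K<k^*$, and both conditions on the reach slacks hold. Apply Theorem 3, and Theorem 4 with $N=1$. □

The number of rounds is thus set by the precision threshold, and stays bounded as $\gamma\to0$. Some enlargement of the precision slack is necessary. If $\gamma'=\gamma$ then $K=\infty$, and under its condition on $\epsilon$, Theorem 4 gives a polynomial gap for every fixed $k$.

## 6. RELATED WORK

The problem, the pooling of samples, and elimination by confidence bounds are due to Bennett et al. [3]. Jain and Jamieson [8] give gap-dependent guarantees for maximizing true positives under false-discovery control, sampling uniformly from unions and symmetric differences of the surviving sets. Camilleri et al. [5] use experimental design for linear bandits with safety constraints, with a number of phases that grows as the tolerance shrinks. These bounds can be smaller than ours on easy labelings. They do not compare a bounded number of rounds with the best adaptive algorithm for the given family.

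Comparison with the optimal algorithm for a given class is familiar in active learning. Price and Zhou [11] obtain a logarithmic competitive ratio for agnostic classification, with constant-factor slack in accuracy. Their algorithm updates after every label. Kuboyama [9] uses covering linear programs to bound the size of label certificates for model choice under a different criterion.

The closest round tradeoff that we know is that of Ghuge, Gupta and Nagarajan [7]. For submodular cover with $s$ listed scenarios, they show that $k$ rounds lose a factor of $s^{1/k}$, up to logarithmic factors, and that this is tight. The `popular-pool` rule follows their plan of shrinking the surviving set by a fixed power in each round. Their theorem does not give ours, because our scenarios are all $2^n$ labelings and our bound depends on the number of classifiers. Their tradeoff also has no collapse at a constant number of rounds. Agarwal et al. [2] study limited adaptivity for bandit arms that share no observations.

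Several of our tools are standard. Lemma 1 is the hybrid argument behind randomized certificate complexity [1]. Covering more of every survivor in each round is inspired by the classical bound on decision tree depth in terms of certificate sizes; see [4]. The counting in Section 5.4 is a simple form of pointer chasing, which underlies round hierarchies in communication [10] and property testing [6].

To our knowledge, the threshold $K$ and the tradeoff on both sides of it are new. They rest on the imagined labeling of Lemma 2 and the guards of Section 5, which yield the same quantity $u_*(k)$ from opposite directions.

## 7. CONCLUSION

We have determined, up to logarithmic factors, the worst-case price of labeling in $k$ batches for precision-constrained classifier selection. The result holds for large predicted positive sets and under the stated conditions on the slacks. Below $K$ rounds, $Q^{1-1/k}m^{1/k}$ labels are sufficient and sometimes necessary. Above $K$ rounds, sampling from a partial pool comes within logarithmic factors of the best fully adaptive algorithm on every such family.

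Our results do not settle the boundary case $k=K$, or locate the threshold when the reach slacks violate our conditions. They are asymptotic in $m$. In particular, the constant in the adaptive cost in Theorem 4 grows at least exponentially with $k$ in our analysis, so the separation requires very large families. We also do not know whether the factor $\ell$ in the upper bounds can be removed.
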